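# Linear pulse-coupled oscillators: the exact exponent for the failure of synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical linear integrate-and-fire oscillators with global pulses $\alpha/N$ ($0<\alpha<1$ fixed), avalanches and absorption, started from independent uniform states. For composite $N$ with least prime factor $p$, they are shown to fail to synchronize with probability $(N/p)^{-(p-1)(1+o(1))}$. For even $N$ this is $N^{-1+o(1)}$, so synchronization by positive feedback is only polynomially reliable. The lower bound comes from a construction based on Ramsey's theorem.

---

Units that communicate by brief pulses, such as fireflies or pacemaker cells, often end up firing in unison. For identical leaky oscillators with global coupling, Mirollo and Strogatz proved this for almost every initial state [1]. Bottani, following an observation of Christensen, argued that no leak is needed when pulses add up [2]. A large group of linear oscillators absorbs a smaller one that follows it, so only a tie between all the groups can prevent synchrony. He found that the probability that no group ever forms is exponentially small. He left open the probability of a later tie, noting that it depends on the factorization of $N$. In his simulations, ties became rarer with growing $N$ and always involved two halves [3].

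Later work removed the ties by perturbing the parameters [4], or described the early growth of groups by rate equations [5]. The closest study is that of O'Keeffe [6], on a variant in which $\alpha=1$ and absorbed oscillators emit no pulse. He computed the failure probability for prime $N$. For composite $N$ he found the empirical law $C_pN^{-(p-1)}$, leaving both exponent and prefactor unproved.

This letter proves that exponent in the original model of [2], for every $0<\alpha<1$. The main part is the lower bound, which limits how far the conclusion of [2] can be strengthened. The use of Ramsey's theorem to force long homogeneous runs in a local function of independent variables is known [7,8], and we adapt it.

*The model and the result.* The states $E_1,\dots,E_N$ start independent and uniform in $[0,1]$ and grow at unit speed. An oscillator that reaches $1$ is reset to $0$ and adds $\alpha/N$ to the others, which may fire in turn. Such an avalanche is instantaneous. Its members ignore its later pulses and so leave it as one group. The system ends in $k$ equal groups for some divisor $k$ of $N$ [2]. Let $P_N(k)$ be the probability of this outcome.

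**Theorem.** *Fix $0<\alpha<1$ and $\varepsilon>0$. There is $n_0$ such that, for all $n\ge n_0$ and all $k\ge2$,*
$$n^{-(1+\varepsilon)(k-1)}\le P_{kn}(k)\le n^{-(1-\varepsilon)(k-1)}.\tag{1}$$
*Consequently, as $N\to\infty$ through composite numbers with least prime factor $p=p(N)$,*
$$1-P_N(1)=(N/p)^{-(p-1)(1+o(1))}.\tag{2}$$

The exponent has a simple reading. Each final group has a leader, and once one leader is given, each of the others must have one prescribed rank out of about $n$. The difficulty is to make $k$ independent leaders become large at the same moment while nothing else does.

Put $\beta=\alpha/(1-\alpha)$, $\lambda=1+\beta$ and $\lg=\log_\lambda$. Constants depend only on $\alpha$ unless indicated. Intervals consist of integers, and non-integer times are rounded down.

*A one-sided recursion.* Number the oscillators by decreasing initial state and put $u_j=N(1-E_j)$. They fire in cyclic order, so firing number $l=j+tN$ belongs to oscillator $j$. Measure time and pulses in units of $1/N$. Let $U_l$ be the total input (elapsed time plus all emitted pulses) needed to trigger firing $l$, and put $z_l=U_l-\alpha(l-1)$. Firing $l$ occurs at time $\max_{l'\le l}z_{l'}$, so avalanches start exactly at the strict records of $z$.

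If an avalanche of size $m$ starts at $l$, its members are at zero when the input is $z_l+\alpha(l+m-1)$. Hence
$$z_{l+N}=z_l+\alpha m+(1-\alpha)N,$$
and the other members give no record in the next cycle. Here $m$ is the distance from $l$ to the next larger term. With this reading we may use the formula for every $l$. Indeed, for another member of the avalanche both $z$ and $m$ are no larger than for the first, so the records are unchanged.

Setting $x_j(t)=\lambda z_{j+tN}-tN$ gives
$$x_j(t+1)=x_j(t)+\beta m_j(t),\qquad m_j(t)=\min\{h\ge1:x_{j+h}(t)>x_j(t)\},\tag{3}$$
with $x_{j+N}(t)=x_j(t+1)+N$. We call $x_j$ the position and $m_j$ the mass of the label $j\in\mathbb Z$. Label $j$ starts from $y_j$, where $y_j-y_{j-1}=\lambda(\xi_j-\alpha)$. The gaps $\xi_j$ are $N$-periodic, with $\xi_j=u_j-u_{j-1}$ for $2\le j\le N$ and $\xi_1=N-u_N+u_1$.

Labels in $(0,N]$ start at $t=0$, those in $(-N,0]$ at $t=1$, and so on. We call the resulting jump in age between $0$ and $1$, or any of its translates by $N$, the *seam*.

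Let $Q$ be the law under which $\xi_1,\dots,\xi_N$ are independent exponentials of mean one, except that $\xi_1$ is a sum of two. The true law is $Q$ conditioned on $\sum\xi_j=N$. We use the following consequence of Stirling's formula for a ratio of gamma densities:

(∗) If a large number $R$ of independent exponentials of mean $\mu$ are conditioned on a value of their sum within $\mu$ of $R\mu$, then any $R/2+1$ of them have joint density at most $2$ relative to their unconditioned law.

Besides this *ring*, we use the *line*. This is (3) with independent exponential gaps of mean one on $\mathbb Z$ and all labels starting at $t=0$.

Say that $i$ *holds* $j$ if $i\le j<i+m_i$. Define the *front* $f_i(t)=\min\{j>i:y_j>x_i(t)\}$ and the *reach* $d_i=f_i-i$, so that $m_i\le d_i$. Four facts hold in both systems.

(a) *If $i$ holds $j$, it holds everything that $j$ holds, and it holds $j$ forever.* Indeed $x_j\le x_i$ and $j+m_j\le i+m_i$. In particular, masses never decrease.

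(b) *If at some time $i<j$ does not hold $j$ and $m_j\ge j-i$, then $i$ never holds $j$.* A label $l\in(i,j]$ of maximal position holds $j$ and is ahead of $i$. Since $m_l\ge j-i\ge m_i$, it stays ahead.

(c) *The label $j=i+m_i$ has $f_j\ge f_i$,* because $x_j>x_i$.

(d) *The gaps of $(i,b]$ determine the first time at which $f_i>b$, and the motion of $i$ until then.* Use downward induction on $i$. For $i<j<f_i\le b$, either $f_j\le b$ and $x_j$ is known, or $x_j\ge y_{f_i}>x_i$. Away from the seam, this function of the gaps is the same on the ring and on the line, up to the shift in time.

The *roughness* of an interval is the maximum of $|y_j-y_i-(j-i)|$ on it. For independent gaps and length $L$, it exceeds $e\le L$ with probability at most $C\exp(-ce^2/L)$. Inside an interval of roughness at most $e$, with $e\ge1$,
$$x_i(t)-y_i=d_i(t)+O(e),\qquad d_i(t+1)=d_i(t)+\beta m_i(t)+O(e).\tag{4}$$
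Call $i$ *$L$-tame* if $[i,i+L']$ has roughness $O(L^{1/3}L'^{2/3})$ for all $L'\ge L$ in the range under discussion. For such a label and $D\ge L$, iterating (4) with $m_i\le d_i$ gives
$$d_i(t)\le D\ \Longrightarrow\ d_i(t+u)\le\big(1+O((L/D)^{1/3})\big)\lambda^uD.\tag{5}$$
Let $T_i(L)$ be the first time at which $d_i>L$, and call $T_i(L)-\lg L$ the *lateness* of $i$ at scale $L$. By (5), the lateness of an $L$-tame label at any larger scale is at least its lateness at $L$, minus $C$.

*Seeds and quiet stretches.* In statements (I)–(VI) we work on the line. Put $\Gamma=\lceil10\lambda\rceil$ and let $0<\kappa\le3$. A label $i\in(0,L]$ is a *$\kappa$-seed of scale $L$* at a given time if
$$m_i\ge\kappa L,\qquad d_i\le\Gamma L,\qquad [f_i-1,2\Gamma L]\text{ has roughness at most }L.$$
Let $\sigma_\kappa(L,s)$ be the probability that one appears by time $s$. By (d), this event depends only on the gaps of the *window* $(0,2\Gamma L]$. We use the same terms for translated windows, and omit $\kappa$ when $\kappa=3$.

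Let $q(L,s)$ be the probability that some $i\in(0,L]$ has $d_i(s)>L$. This event depends on the gaps of $(0,2L]$, and $q\ge\sigma$.

The first statement says that a heavy label grows at the full rate among slow ones.

**(I)** *There are $C_1,\gamma>0$ with the following property. Let $1/\gamma\le m\le W\le L$ and $U=C_1W/m+\lg(L/W)$. Call sources the labels of an interval $(W_0,W]\subset(0,W]$. Suppose that*

- *at time $s$ some source has mass at least $m$ and position at least $y_W-2W$;*
- *$[W,2\Gamma L]$ has roughness at most $\gamma m$;*
- *$d_j(s+u)\le\gamma m(1+u)$ for $j\in(W,\Gamma L]$ and $0\le u\le U$.*

*Then at some time $t_1\le s+U$ the leftmost source of maximal position is a seed of scale $L$.*

Let $i$ be this source at time $t$, and put $F(t)=x_i(t)-y_W$. It holds $W$, so $f_i=W+F+O(\gamma m)$, and no source has mass above $f_i$. Let $t_1$ be the first time at which $F\ge4L$. Since $F(0)\le\beta W$, we have $F\le6\lambda L$ and $f_i\le\Gamma L$ up to time $t_1$.

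Up to that time, (c) gives $m_i\ge F-C\gamma m(1+u)$ at time $s+u$. Hence
$$F(s+u+1)\ge\lambda F(s+u)-C\gamma m(1+u).$$
At $u_0=\lceil4W/(\beta m)\rceil$ the heavy source alone ensures $F\ge\beta mu_0/2$. For small $\gamma$, summing the recursion gives $F(s+u)\ge\lambda^{u-u_0}W$ for $u_0\le u\le t_1-s$. So $t_1\le s+U$ for a suitable $C_1$. Finally $m(1+U)=O(L)$, so $m_i(t_1)\ge3L$ for small $\gamma$. ∎

A typical background grows as fast as a seed. The next statement lets us stop it at a bounded cost.

**(II)** *There is $C_2$ such that, for every $M$ and all large $\ell$, the following holds. If $q(\ell,s)\le1/4$, then with probability at least $c(M)>0$,*
$$d_j(s+u)\le C_2(1+u)\ell\qquad\text{for all }j\in(0,M\ell],\ 0\le u\le M.$$

Call two blocks $X,Y$ of $\ell$ gaps compatible if both have roughness at most $\ell^{2/3}$ and neither $XY$ nor $YX$ produces the event defining $q(\ell,s)$. This has probability at least $1/3$. Take independent blocks $X_1,\dots,X_R,Y_1,\dots,Y_R$. By two applications of Jensen's inequality, all pairs $(X_a,Y_b)$ are compatible with probability at least $3^{-R^2}$. Assume this, and put $Z_a=X_aY_a$.

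Let $D=\lceil\lambda^M\rceil+2$. In any string of $D$ pieces $Z_a$, the labels of the first piece have reach at most $\ell$ at time $s$. By (4), their reach at time $s+M$ is at most $2\lambda^M\ell$. By (d), the string determines their masses at that time. Colour $a_1<\dots<a_D$ red if one of these masses in $Z_{a_1}\cdots Z_{a_D}$ is at least $4\ell$, and blue otherwise.

For $R=R(M)$ large, Ramsey's theorem gives $M+2D$ indices all of whose $D$-subsets have the same colour. Concatenate their pieces in order. If the colour were red, each of the first $D$ pieces would contain a label holding the whole next piece. By (a), the first of these labels would have mass at least $2D\ell$, which exceeds its reach.

So the colour is blue. All masses in the first $M$ pieces stay below $4\ell$ until time $s+M$, and (4) gives the required bound. Every fixed choice of indices yields independent exponential gaps, so we may take $c(M)=3^{-R^2}/\binom R{M+2D}$. ∎

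**(III)** *Fix $\kappa$ and $M$, and let $L$ be large. Suppose $q(\ell,s-t)\le1/4$, where $\ell\ge L/M$, $0\le t\le\min(s,M)$ and $C_2(1+t)\ell\le\gamma\kappa L$. Then, for $2\Gamma L\le L'\le ML$,*
$$\sigma\big(L',\,s+\lg(L'/L)+C/\kappa\big)\ge c(\kappa,M)\,\sigma_\kappa(L,s).$$

Indeed, place the stretch given by (II) just after the window of a $\kappa$-seed. The two events are independent, and the roughness condition fails with probability $o(1)$. Now apply (I) with $W=2\Gamma L$ and $m=\kappa L$. ∎

*Growth does not stall.* Let $A$ be a large integer, $L_h=A^h$ and $0<\eta\le1/(8\Gamma A^2)$. Define
$$r_h=\min\{s:q(L_h,s)\ge\eta\},\qquad\rho_h=r_h-\lg L_h.$$

**(IV)** *For every large $A$ there is $C_4$, independent of $\eta$, such that for every $M$ and all large $h$,*
$$\sigma(L,\lg L+\rho_h+C_4)\ge c(A,\eta,M)\qquad(2\Gamma L_h\le L\le ML_h).\tag{6}$$
*Moreover, for every $\varepsilon>0$ and all large $L$,*
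$$\sigma\big(L,(1+\varepsilon)\lg L\big)\ge c(\varepsilon).\tag{7}$$

First we show that there is $C_3\ge1$, independent of $A$, such that for large $h$ and $s'=s+\lg A+C_3<r_{h-1}$,
$$\sigma(L_{h+1},s')\ge\min\{2\sigma(L_h,s),1/4\}.\tag{8}$$
Examine eight consecutive windows of scale $L_h$, and let $W$ be the end of the first that has a seed by time $s$. Independently of the gaps up to $W$, all labels in $(W,\Gamma L_{h+1}]$ have reach at most $L_{h-1}$ at time $s'$, except with probability $\Gamma A^2\eta\le1/8$. By (I), the left side of (8) is at least $\frac34[1-(1-\sigma(L_h,s))^8]$, which suffices.

Next we prove (6) when $\rho_h\le\rho_{h-1}+2C_3$. Put $L=L_h$, $t=\lceil\lg A+2C_3\rceil+1$ and $\kappa=\min\{1/8,1/(4\beta t)\}$. The time $s'=r_h-t$ is less than $r_{h-1}$, and it is nonnegative for large $h$ by (4). Suppose that $[0,3\Gamma L]$ has roughness at most $L^{2/3}$ and that some $i\in(0,L]$ has $d_i(r_h)>L$. Suppose also that neither $(0,L]$ nor $(L,2L]$ has a $\kappa$-seed by time $r_h$.

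By (4), $d_i(s')\ge2L/3$, so the front of $i$ has passed $b=i+\lceil L/2\rceil$ by time $s'$. When the front of a label $j\in[i,b)$ first passes $b$, its reach is at most $\Gamma L$. If this happens by time $s'$, its mass is therefore below $\kappa L$, and by (c) a label in $(j,j+\kappa L)$ has also passed $b$. Iterating, we find $j\in[i+L/8,i+L/4]$ with $d_j(s')\ge L/4$.

Thus two independent translates of the event defining $q(L_{h-1},s')$ occur among $2A$. This has probability at most $(2A\eta)^2\le\eta/2$. Hence $\sigma_\kappa(L,r_h)\ge\eta/8$. Since $t=O(\log A)$, statement (III) applies with $\ell=L_{h-1}$ for large $A$, and gives (6) with $C_4=C/\kappa$.

Now choose $j_0\ge2$ such that
$$2\lg A+C_4+C_3(j+1)\le2C_3(j-1)\qquad(j\ge j_0),$$
and then a large $h_0$. Call $h\ge h_0$ a record if it minimizes $\rho_{h'}-2C_3h'$ over $h_0\le h'\le h$. We claim that records have bounded spacing. For a record $h$ put
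$$s_j=\lg L_{h+j}+\rho_h+C_4+C_3j.$$
Then $\sigma(L_{h+j_0},s_{j_0})\ge c(A,\eta)$. For $h>h_0$ this is the case of (6) just proved. For $h=h_0$ it holds because a seed of any fixed scale occurs at time $0$ with positive probability: take a run of gaps just below $\alpha$, followed by gaps near $1$.

As long as no new record occurs, $\rho_{h+j}>\rho_h+2C_3j$, and so $s_{j+1}<r_{h+j-1}$ for $j\ge j_0$. By (8), $\sigma(L_{h+j},s_j)$ reaches $1/4$ after boundedly many steps. Then $r_{h+j}\le s_j$, which contradicts $\rho_{h+j}>\rho_h+2C_3j$. This proves the claim.

For any large $h$, the last record $h'\le h$ is at bounded distance and has $\rho_{h'}\le\rho_h$. So (6) for $h'$ implies (6) for $h$. Records also satisfy $\rho_{h'}\le\rho_{h_0}+2C_3h'$, which gives (7) when $\lg A>3C_3/\varepsilon$. ∎

From now on $A\ge3\Gamma^2$ is fixed in terms of $\alpha$. We can remove the hypothesis from (III).

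**(V)** *For fixed $\kappa$ and $M$, large $L$, all $s\ge0$ and $2\Gamma L\le L'\le ML$,*
$$\sigma\big(L',\,s+\lg(L'/L)+C(\kappa)\big)\ge c(\kappa,M)\,\sigma_\kappa(L,s).$$

Take $\eta=1/(8\Gamma A^2)$ and the largest $h$ with $C_2L_h\le\gamma\kappa L$. If $r_h>s$, use (III) with $t=0$. Otherwise $\rho_h\le s-\lg L_h$, and (6) applies. ∎

Fix a small $\delta>0$. For $\ell=L_H$ put
$$s^*=\min\{s:q(\ell,s)\ge\ell^{-\delta}\},\qquad\rho^*=s^*-\lg\ell.$$
By (7), $\rho^*\le o(H)$ as $H\to\infty$. With probability at least $1-\ell^{-10}$, all labels in $(0,\ell]$ are $H^2$-tame. Their lateness is then at least $-O(\log H)$ at every scale. In particular $\rho_h\ge-O(\log H)$ for $h\le H$.

**(VI)** *There is $C_5$, independent of $\delta$, such that for every $M$ and large $H$,*
$$\sigma(L,\lg L+\rho^*+C_5)\ge\ell^{-2\delta}\qquad(2\Gamma\ell\le L\le M\ell).$$

Let $t_0=\lg A+C(3)$, with $C(3)\ge1$ from (V). With probability at least $\ell^{-\delta}/2$, some $H^2$-tame $i\in(0,\ell]$ has $T_i(\ell)\le s^*$. Take the largest $h\le H$ with $T_i(L_h)-T_i(L_{h-1})\le t_0$, or $h=0$ if there is none. Then $T_i(L_h)\le s^*-t_0(H-h)$, and the bounds on lateness force $H-h=o(H)$.

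By (4), just before time $T_i(L_h)$ the label $i$ is a $\kappa$-seed of scale $L_h$, with $\kappa$ depending only on $\alpha$. A union bound over scales and windows gives an $h=H-o(H)$ with
$$\sigma_\kappa\big(L_h,s^*-t_0(H-h)\big)\ge\ell^{-\delta-o(1)}.$$
Apply (V) along $L_h,L_{h+1},\dots,L_H,L$, with $\kappa=3$ after the first step. Each of these $o(H)$ steps costs a constant factor in probability. Each, apart from the first and the last, takes time $t_0$. ∎

*The upper bound.* Return to the ring, with $N=kn$, and put $m=\lfloor n/\ln^4n\rfloor$. Call $a$ a *candidate* if at some time $m_a\ge m$, $d_a\le n/4$, and $a$ is ahead of the $m$ preceding labels. By (b), two candidates are at distance at least $m$. On the line, a given label is therefore a candidate with probability at most $1/m$.

Call $a$ *exceptional* if one of two things happens. Either $[a-n/4,a+n/4]$ has roughness above $m$, or none of the $\lceil\ln^2n\rceil$ windows of scale $m$ just before $a$ has a seed by time $2\lg n$. A window meeting the seam is ignored. By (7), this has $Q$-probability at most $\exp(-c\ln^2n)$.

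The first label $a$ of a final group is always ahead of all earlier labels. If it is not exceptional, its mass must reach $m$ by time $\ln^3n$, since otherwise a seed of mass $3m$ would overtake it. When its mass first reaches $m$ it has moved only $O(n/\ln n)$, so it is a candidate.

With $k$ final groups, their first labels are $a+vn$, $0\le v<k$, for some $a\in(n/2,3n/2]$. By (d), the corresponding $k$ events depend on disjoint sets of gaps, at most $N/2$ in all. Only the last can involve the seam, and there we use that $n$ consecutive labels contain at most $n/m+1$ candidates. Summing over $a$ and using (∗),
$$P_N(k)\le2\,(n/m+2)\,(2/m)^{k-1}.$$
This proves the upper bound in (1).

*Walls.* For the lower bound we must be able to stop unwanted labels. Given $K$, put $w=\lfloor L_g/K\rfloor$. Say that the zone $(L_g,L_{g+1}]$ is *hostile with lateness $\rho$* if

- each of the consecutive windows of scale $w$ covering $(L_g,4\lambda L_g]$ has a seed by time $\lg w+\rho$;
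- the window of scale $\Gamma L_g$ starting at $\Gamma L_g$ has a seed, called the *blocker*, by time $\lg(\Gamma L_g)+\rho$.

For large $K$ these are at most $K$ disjoint windows inside the zone. A *wall of index $h$ and lateness $\rho$* consists of hostile zones with $g=h+J,\dots,h+2J$.

**(VII)** *For every $\Delta$ there are $K$ and $J$ with the following property, on the line and on the ring. Suppose there is a wall of index $h$ and lateness $\rho$. Let $i$ be $L_h$-tame, with $|i|\le L_{h+2}$ and lateness at least $\rho-\Delta$ at scale $L_h$. Then $i$ never holds the last blocker. We may also require $w\ge2\Gamma L_h$ throughout the wall.*

We choose $K$ first and $J$ much larger. Within the wall, the relative errors in (4) and (5) are $O(A^{-J/3})$.

Put $V(t)=d_i(t)\lambda^{\rho-t}$ and $t_g=T_i(3L_g)$. By (5), $V(t_g)\le C\lambda^\Delta$, and therefore
$$t_g\ge(\lg w+\rho)+\lg K-\Delta-C.$$
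The front $f=f_i(t_g)$ lies in $(2L_g,4\lambda L_g]$, so there is a small seed $j\in(f-6\Gamma w,f-2\Gamma w]$. For large $K$ it has moved at least $7\Gamma w$ by time $t_g$. Then $x_j>y_f>x_i$, so
$$m_i(t_g)\le d_i(t_g)-2\Gamma w\le(1-1/K)\,d_i(t_g).$$
By (4) and (5), $V(t_{g+1})\le(1-\alpha/(2K))V(t_g)$.

For large $J$ we get $V(t_G)\le1/4$ at $G=h+2J$. By (5), the reach of $i$ at time $\lg(\Gamma L_G)+\rho$ is at most $\Gamma L_G/3$. So $i$ does not then hold the blocker $b\in(\Gamma L_G,2\Gamma L_G]$, whose mass is at least $3\Gamma L_G\ge b-i$. Now apply (b). ∎

*The seam.* Labels just before the seam move among labels one cycle older, so the estimates on the line do not cover them. We control them with $o(H)$ walls.

**(VIII)** *For large $H$ there is an event, determined by the gaps of $(-2\ell,\ell]$ and of $Q$-probability at least $2\ell^{-\delta/10}$, on which every $i\in(-2\ell,0]$ either never holds $\ell$ or has lateness at least $\rho^*-C$ at scale $\ell$. Here $C$ does not depend on $\delta$.*

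Choose $\eta$ small in terms of $\delta$, then a large constant $h_1$, and put $\ell_0=L_{h_1}$.

For $h_1\le h<H$, require that $[-2L_{h+1},-2L_h]$ have roughness at most $L_h^{2/3}$. Require also that all labels in $(-2L_{h+1},-2L_h]$ have lateness at least $\rho_h$ at scale $L_h$. For $h=h_1$, add that $[-2\ell_0,0]$ has roughness at most $\ell_0$.

These requirements involve only gaps before the seam. Each fails with probability at most $\pi=3A\eta\le1/8$, and each is independent of the family of all non-adjacent ones. Under these conditions, the Lovász local lemma [9] says that all hold with probability at least $(1-4\pi)^H$. This exceeds $\ell^{-\delta/20}$ for small $\eta$.

After the seam we impose three conditions.

1. The gap $\xi_1$ lies in $[2\ell_0,3\ell_0]$, and the other gaps of $(0,L_{h_1+1}]$ are below $\alpha$. By (b), no label in $(-2\ell_0,0]$ ever holds $1$.
2. Each zone with $h_1<g<H$ has roughness at most $L_g^{2/3}$.
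3. For each integer $\nu\le\rho^*$, let $h(\nu)$ be the largest $h\in[h_1,H)$ with $\rho_h<\nu$, if there is one. If $h(\nu)<H-2J$, there is a wall of index $h(\nu)$ and lateness $\nu+C_4$. A zone shared by several walls is given the smallest lateness.

Since $\rho^*\le o(H)$ and $\rho_h\ge-O(\log H)$, only $o(H)$ zones must be hostile. By (6), each costs a constant factor, even with its roughness condition. The zones are independent, and the remaining conditions cost one more constant. So the three conditions have probability $\ell^{-o(1)}$.

Now take $i\in(-2L_{h+1},-2L_h]$ and put $\nu=\lfloor\rho_h\rfloor+1$. This label is $L_h$-tame, so its lateness is at least $\nu-C$ at all scales from $L_h$ to $\ell$. If $\nu>\rho^*$, we are done. Otherwise $h(\nu)\ge h$ exists.

If $h(\nu)<H-2J$, the corresponding wall stops $i$, by (VII) with $\Delta=C_4+C$. If $h(\nu)\ge H-2J$, then (6) gives $\sigma(\ell,\lg\ell+\nu+C_4)\ge\ell^{-\delta}$. Hence $\rho^*\le\nu+C_4$, and we are done again. ∎

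*The lower bound.* Fix $K,J$ from (VII) for a sufficiently large $\Delta$ depending only on $\alpha$. Then choose a large $M_0$ and a still larger power $B$ of $A$, both depending only on $\alpha$. Given large $n$, take $h$ with $M_0\le n/L_h<AM_0$, and put
$$\Lambda=L_h,\quad \ell=\Lambda/B,\quad W=L_{h+2J+1},\quad X=\lceil\sqrt{Wn}\,\rceil,\quad Z=\sqrt{C_6\delta\,n\ln n},$$
with $C_6$ large. Thus $\ell\ll\Lambda\ll W\ll X\ll n$, with bounded ratios.

Cut the gaps into $k$ *connectors* and $k$ *segments*, the translates by multiples of $n$ of $(-\Lambda,\Lambda]$ and $(\Lambda,n-\Lambda]$. We work first under $Q$.

Call a label *slow* if its local gaps, evolved on the line, give $d_i(s^*-1)\le\ell$. A block of $\ell$ labels fails to be slow with probability below $\ell^{-\delta}$, and this depends on its own gaps and those of the next block. Call a block of gaps *safe* if, given it, this failure has probability at most $\ell^{-\delta/2}$ both for it and for the preceding block. By Markov's inequality, a block is unsafe with probability at most $2\ell^{-\delta/2}$.

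A segment is *good* if

1. it contains a wall of index $h$ and lateness $\rho^*+C_5$;
2. all labels in $(W,n-2\Lambda]$ have reach at most $\Lambda$ at time $s^*+2\lg(n/\ell)$;
3. the labels in $(\Lambda,2\Lambda]$ and $(n-2\Lambda,n-\Lambda-\ell]$ are slow, and its two end blocks are safe;
4. its roughness is at most $Z$.

Condition 1 has probability at least $n^{-C\delta}$ by (VI), and is independent of conditions 2 and 3. Condition 2 has probability at least $c$ by (II), for large $B$. Condition 3 fails with probability $o(1)$. For large $C_6$, failure of condition 4 is negligible in comparison. So a segment is good with probability at least $n^{-C\delta}$.

In a good segment apply (I) with $L=X$, the sources $(2\Lambda,W]$, and the last blocker as the heavy source. We obtain a time $t_1\le\lg X+\rho^*+C$ and a label $a$, the *winner*, which then holds $W$ and has mass at least $3X$ and reach at most $\Gamma X$. By (b), no earlier source ever holds $a$. Define the *type* of the segment as
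$$\big(a,\ t_1,\ \lfloor(x_a(t_1)-y_a)/W\rfloor\big).$$
By (d), it depends only on the gaps of the segment. There are $O(n\ln n)$ types, and the segments are independent and identically distributed. By Hölder's inequality, all are good and of the same type with probability at least
$$n^{-C\delta k}\,(Cn\ln n)^{-(k-1)}.\tag{9}$$

A connector is *good* if each of its blocks has roughness at most $\ell^{3/5}$ and all labels in $(-\Lambda-\ell,\Lambda]$ are slow. At the seam, slowness of $(-2\ell,0]$ is replaced by the event of (VIII).

We claim that *good connectors and good segments of a common type lead to exactly $k$ groups.*

Every label in $(-2\Lambda,2\Lambda]$ is either already stopped by (VIII) or has lateness at least $\rho^*-C$ at scale $\Lambda$. By (VII), none of them ever holds the last blocker. Since the winner holds $W$, fact (a) shows that none ever holds the winner. Thus no label in $(-2\Lambda,a)$ ever holds $a$, and the same is true in every period.

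Put $a_v=a+vn$ and $D_v(t)=x_{a_v}(t)-y_{a_v}$ for $0\le v\le k$. Across the seam, $D_k(t)=D_0(t+1)\ge D_0(t)$. Suppose that $v<k$, that $t_1\le t\le s^*+2\lg(n/\ell)$, and that $a_v$ does not hold $a_{v+1}$. Then
$$m_{a_v}(t)=\min\{D_v(t),n\}+O(W).\tag{10}$$
The upper estimate follows from (4). For the lower one, consider the first label after $a_v$ that it does not hold. Either condition 2 covers this label and (c) applies, or it lies within $O(W)$ of $a_{v+1}$.

Let $D^*$ solve $D^*(t+1)=D^*(t)+\beta\min\{D^*(t),n\}$ with $D^*(t_1)=D_0(t_1)$. It first reaches $2n$ at a time $t_2\le t_1+\lg(n/X)+C$, which lies in the range allowed above. The map is $\lambda$-Lipschitz and the types agree. So, while (10) holds and $t\le t_2$,
$$|D_v(t)-D^*(t)|\le CW\lambda^{t-t_1}=O(X)\qquad(v<k).$$
This gives $x_{a_{v+1}}-x_{a_v}\ge n-O(X)>0$. By induction, (10) holds up to $t_2$.

At that time $x_{a_v}\ge y_{a_v}+2n-O(X)$. The labels covered by condition 2 are then behind $a_v$. The labels between them and $a_{v+1}$ never hold $a_{v+1}$. They were therefore behind it at time $t_1$, and their masses stay below $2W$. At time $t_2$ their positions are at most $y_{a_v}+n+O(X)$, so they too are behind $a_v$. Each winner now holds exactly $n$ labels, and by (b) this is permanent. The claim is proved.

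It remains to supply the connectors and to impose $\sum\xi_j=N$. Fix good segments and $|z|\le2Z$. We show that a connector is good, with gap sum $2\Lambda+z$, with density at least
$$n^{-1/2-C\delta}.\tag{11}$$

First sample its core $(-2\ell,\ell]$. Require its sum to be within $Z$ of $3\ell$ and, at the seam, require the event of (VIII). This has probability at least $\ell^{-\delta/10}$. The sum of the other gaps then has density at least $cn^{-1/2}\exp(-CZ^2/\Lambda)$ at the required value.

Conditioned on that value, these gaps may be regarded as conditioned exponentials of mean $\mu=1+O(Z/\Lambda)$. For $2\ell$ independent exponentials, the likelihood ratio of mean $\mu$ to mean $1$ has second moment
$$\big(1-(\mu-1)^2\big)^{-2\ell}=n^{O(\delta/B)}.$$
There are $O(B)$ remaining ways for the connector to fail. Each involves two blocks and has unconditioned probability at most $\ell^{-\delta/2}$, because the neighbouring end blocks are safe. Apply (∗) and the Cauchy–Schwarz inequality, and average over the core. Under our sampling, each failure then has probability at most $2\ell^{-\delta/4}n^{O(\delta/B)}\le\ell^{-\delta/5}$. This is negligible against $\ell^{-\delta/10}$, which proves (11).

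Finally, let $S_v$ be the gap sum of the first $v$ connectors and segments, minus $vn$. The ring requires $S_k=0$. Integrate the product of the $k$ densities (11) over $S_1,\dots,S_{k-1}\in[-\sqrt n,\sqrt n\,]$. Multiply by (9), and divide by the density of $S_k$ at zero, which is at most $n^{-1/2}$. We obtain
$$P_{kn}(k)\ge n^{-C\delta k}\,(Cn\ln n)^{-(k-1)}.$$
The constant in the exponent does not depend on $\delta$, and no threshold depends on $k$. Since $k\le2(k-1)$ and $\delta$ is arbitrary, (1) is proved.

*Composite and prime populations.* For composite $N$ we have $N/p\ge\sqrt N$, so the term $k=p$ gives the lower bound in (2).

For the upper bound, $(k-1)\ln(N/k)$ increases with $k$ for $k\le N/3$, and $N$ has $N^{o(1)}$ divisors. Hence (1) handles all terms with $N/k\ge n_0$. If the final groups are smaller than $n_0$, no $n_0$ consecutive gaps among $\xi_2,\dots,\xi_N$ are all below $\alpha$. By (∗), this has probability at most $2e^{-c(n_0)N}$, which is negligible because $p\le\sqrt N$. This proves (2).

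For prime $N$, failure occurs exactly when $\xi_2,\dots,\xi_N$ all exceed $\alpha$. As in [6], this is an elementary volume, equal to $(1-\alpha+\alpha/N)^N$.

In summary, linear oscillators with fixed $0<\alpha<1$ synchronize with probability tending to one, at a rate set by the least prime factor of $N$. The exponential reliability found for prime populations drops to $N^{-1+o(1)}$ for even ones. The argument does not identify a prefactor, and it does not cover $\alpha=1$ or the variant without avalanches studied in [6].
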